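# Minimax Rates for Gaussian Mixtures of Arbitrarily Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yang and Jordan showed that a fixed finite Gaussian mixture of algebraically independent experts is estimated at rate $n^{-1/4}$, up to a logarithm. We ask what algebraic independence guarantees when the number of experts is not bounded. For experts that are linear in their parameters, we determine the minimax Wasserstein rate up to constants in terms of a *transcendence measure*, and we show that maximum likelihood attains it. For regression lines with variance proportional to $X^\alpha$, the rate is an explicit arithmetic function of $\alpha$. For badly approximable $\alpha$, such as $\sqrt2$, the laws of the intercept, the variance and the regression line have rates $(\log n)^{-1}$, $(\log n)^{-2/3}$ and $(\log n)^{-1/2}$, times iterated logarithms that we determine exactly.

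**Keywords:** mixture of experts, maximum likelihood, minimax rate, algebraic independence, Diophantine approximation.

## 1. Introduction

A Gaussian mixture of experts (Jacobs et al., 1991) describes a response by several Gaussian regressions, one of which is selected at random for each observation. When the gating probabilities are free of the covariate, the model is abbreviated GMCF. Its unknown is a mixing measure on the parameters of a mean function $h_1$ and a variance function $h_2^2$.

Much is known about mixtures with a fixed number of components (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020). For the GMCF, Ho, Yang and Jordan (2022) called $h_1,h_2$ *algebraically independent* when their derivatives obey three conditions, (O.1)–(O.3), which exclude certain quadratic relations. They proved that the maximum likelihood estimator (MLE) then has rate $(\log n/n)^{1/4}$. They found slower rates for regression lines with variance $\tau$ or $\tau X^2$, with an exponent later determined by Zhang and Zhang (2026). Do, Do and Nguyen (2022) treated other response distributions.

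With unboundedly many components, identifiability itself can fail. Le et al. (2026) showed that a partial differential equation (PDE) in the parameters obstructs it. In random coefficient regression, Gaillac and Gautier (2021) showed that identification holds exactly when the regressors satisfy no polynomial relation, which allows transcendental transforms of one covariate. Rates are known when the regressors have a joint density (Holzmann and Meister, 2020; Gaillac and Gautier, 2022). Experts, however, usually involve several functions of the same covariate, and we know of no minimax rate for that situation. This paper finds it.

### 1.1 Setting

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$. Their density is $p_G(x,y)=\bar f(x)g_G(y|x)$, with
$$g_G(y|x)=\int f(y|x,\theta)\,dG(\theta),\qquad h_1=\theta_1^\top u(x),\qquad h_2^2=\theta_2^\top v(x).\tag{1}$$
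Here $f(\cdot|x,\theta)$ is the $N(h_1,h_2^2)$ density. The *features* $u:\mathcal X\to\mathbb R^{q_1}$ and $v:\mathcal X\to\mathbb R^{q_2}$ are known, $q_1,q_2\ge1$, and $\theta=(\theta_1,\theta_2)\in\Omega\subset\mathbb R^q$ with $q=q_1+q_2$.

Let $\mathcal O_k(\Omega)$ be the set of probability measures on $\Omega$ with at most $k$ support points. The value $k=\infty$ allows all probability measures. Let $\widehat G_n$ be a measurable MLE over $\mathcal O_k(\Omega)$. For a set $S$ of coordinates, write $G^S$ for the marginal of $G$, and put
$$\underline{\mathcal R}_n(S)=\inf_{\overline G_n}\sup_{G\in\mathcal O_k(\Omega)}\mathbb E_G W_1(\overline G_n,G^S),\qquad \overline{\mathcal R}_n(S)=\sup_{G\in\mathcal O_k(\Omega)}\mathbb E_G W_2(\widehat G_n^S,G^S).$$
The infimum is over all estimators and $W_p$ is the Wasserstein distance, so $\underline{\mathcal R}_n\le\overline{\mathcal R}_n$. We omit $S$ when it contains all coordinates.

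### 1.2 Transcendence measure

Let $\mathcal H_l$ be the space of real polynomials $P(z,\zeta)$ in $q_1+q_2$ variables with $P(tz,t^2\zeta)=t^lP(z,\zeta)$. Let $\|P\|$ be the maximum of $|P|$ on the complex unit polydisc, and let $\|P\|_{\mathcal X}=\max_x|P(u(x),v(x))|$. Define
$$E_l=\sup_{0\ne P\in\mathcal H_l}\frac{\|P\|}{\|P\|_{\mathcal X}}\in(0,\infty],\qquad L_n=\min\{l\ge1:\ l^lE_l\ge n\}.\tag{2}$$
This is a weighted version of the transcendence measure of Coman and Poletsky (2010).

For nonzero features, (O.1) says that $E_2<\infty$, while (O.3) and (O.2) follow from $E_3<\infty$ and $E_4<\infty$. All $E_l$ are finite exactly when the functions $tu_i(x)$ and $t^2v_j(x)$ are algebraically independent in the usual sense.

### 1.3 Main contribution

- **General features.** The minimax rate is $1/L_n$, and the MLE attains it. When $q>d+1$, no analytic features can do better than $(\log n)^{-d/(q-1)}$, and almost all power features achieve this exponent.
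- **Variance proportional to $X^\alpha$.** We compute the rate uniformly in $\alpha\in[0,2]$. For almost every $\alpha$, the marginals of the mixing measure have three different exponents: $1$, $2/3$ and $1/2$.

The qualitative identifiability criterion contained in these results is an adaptation of Gaillac and Gautier (2021) and Le et al. (2026). Our lower bounds use the latter's idea of applying an adjoint operator to a bump function, here for PDEs that hold only approximately. The estimates of $E_l$ behind Theorem 3 are variants of Theorem 1.1 of Coman and Poletsky (2010) and use their test polynomials. Diophantine approximation also governs a different statistical problem, boxcar deconvolution (Johnstone and Raimondo, 2004).

**Organization.** Section 2 gives the assumptions. Section 3 treats general features and Section 4 the power variance model. Section 5 proves Theorems 1 and 4, and Section 6 lists open points. The appendices contain the other proofs.

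**Notation.** $V$ is total variation distance, $\mathrm i=\sqrt{-1}$, and $\langle t\rangle$ is the distance from $t$ to $\mathbb Z$. Positive constants $c,C$ may change between occurrences. Neither they nor the constants in $\lesssim$ depend on $n$ or $k$. Throughout, $n$ is sufficiently large.

## 2. Background

### 2.1 Problem setup

We make the following assumptions.

- $\mathcal X$ is a compact box with nonempty interior, and $\inf_{\mathcal X}\bar f>0$.
- $u$ and $v$ are Hölder continuous with exponent $\eta\in(0,1]$.
- $\Omega$ is compact with nonempty interior, and $h_2\ge\sigma_0>0$ on $\mathcal X\times\Omega$.

When real powers of $x$ appear, we take $\mathcal X\subset(0,\infty)^d$.

Let $\partial_\mu$ denote differentiation in the Gaussian mean. The heat equation and the $L^2$ norm of the Hermite polynomials give, for $P\in\mathcal H_l$,
$$P(\partial_{\theta_1},2\partial_{\theta_2})f=P(u(x),v(x))\,\partial_\mu^lf,\qquad \int|\partial_\mu^lf|\,dy\le\sigma_0^{-l}\sqrt{l!}.\tag{3}$$
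Thus a large $E_l$ means that the kernel nearly satisfies a PDE.

### 2.2 Elementary bounds and density estimation

We have $\dim\mathcal H_l\asymp l^{q-1}$. Put $F_l=l^lE_l$. Taking powers of a polynomial, and testing (2) on $z_1^l$, gives
$$F_{ml}\ge F_l^m,\qquad L_n\lesssim \log n/\log\log n.\tag{4}$$
We also use a standard consequence of Chebyshev expansion: the coefficients of a polynomial of degree $m$ have absolute sum at most $C^m$ times its maximum modulus on a fixed box.

Any polynomial rate of density estimation is enough for our purposes. Appendix C proves the following one.

**Proposition 1.** *There is $c_0>0$ such that $\mathbb P_G\big(V(p_{\widehat G_n},p_G)>n^{-c_0}\big)\lesssim n^{-c_0}$ for all $k$ and all $G\in\mathcal O_k(\Omega)$.*

## 3. General expert functions

**Theorem 1.** *In model (1), the following bounds hold.*

*(a) (Convergence rate of MLE) For every $k\le\infty$, $\overline{\mathcal R}_n\lesssim1/L_n$.*

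*(b) (Minimax lower bound) For every $k\ge C_0(\log n)^q$, $\underline{\mathcal R}_n\gtrsim1/L_n$.*

*The constants, including $C_0$, depend only on $\mathcal X,\Omega,\inf\bar f,\sigma_0,\eta$ and the Hölder norms of $u,v$.*

Section 5.1 proves this theorem. If $l_*$ is the least weighted degree of a relation among the features, then the risk stays of order $1/l_*$. If there is no relation, it tends to zero. Polynomial features with $q>d+1$ always satisfy a relation.

The best possible rate is $\log\log n/\log n$, as in Gaussian deconvolution on an interval (Wu and Yang, 2020). It occurs whenever $E_l\le C^l$, for instance for $u(x)=x$ and $v=1$. With more parameters, analytic features cannot reach it.

**Theorem 2.** *Let $q>d+1$ and $\beta=d/(q-1)$.*

*(a) If $u,v$ are real analytic near $\mathcal X$, then $1/L_n\gtrsim(\log n)^{-\beta}$.*

*(b) If $(u,v)=(x^{\lambda_1},\dots,x^{\lambda_q})$ with $\lambda_i\in\mathbb R^d$, then $1/L_n\gtrsim(\log\log n/\log n)^\beta$.*

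*(c) In the setting of (b), suppose that for some $\gamma\ge0$,*
$$\Big\|\sum_i m_i\lambda_i\Big\|\gtrsim\|m\|^{1-1/\beta}\log^{-\gamma}(2\|m\|)\tag{5}$$
*for all nonzero $m\in\mathbb Z^q$ with $\sum_{i\le q_1}m_i+2\sum_{i>q_1}m_i=0$. Then $1/L_n\lesssim\big((\log\log n)^{1+\gamma}/\log n\big)^\beta$.*

Appendix A.1 contains the proof. Condition (5) holds with $\gamma=0$ for badly approximable systems of linear forms (Schmidt, 1969), and then (b) and (c) match. It holds with $\gamma=2/d$ for almost all exponents. Indeed, within a bounded set, the exponents violating it at $m$ have measure $O(\|m\|^{1-q}\log^{-2}(2\|m\|))$, and the Borel–Cantelli lemma applies.

Analyticity cannot be dropped from (a). If $d=1$, $u_1=1$, and the other features trace a Peano curve onto $[1,2]^{q-1}$, then $E_l\le C^l$ for every $q$.

## 4. Variance proportional to a power of the covariate

Let $d=1$, $\theta=(a,b,\tau)$ and
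$$h_1=a+bX,\qquad h_2^2=\tau X^\alpha,\qquad 0\le\alpha\le2.\tag{6}$$
The endpoints are the models of Theorems 2 and 3 of Ho, Yang and Jordan (2022). For every $\alpha\notin\{0,1,2\}$, conditions (O.1)–(O.3) hold, so their theory assigns the same rate to all these exponents. Yet for $\alpha=1/2$ the kernel satisfies $4\partial_\tau^2f=\partial_a^3\partial_bf$, which those conditions do not detect.

### 4.1 The full mixing measure

**Theorem 3.** *In model (6), uniformly in $\alpha\in[0,2]$ and $k\ge C_0(\log n)^3$,*
$$\underline{\mathcal R}_n\asymp\overline{\mathcal R}_n\asymp\sqrt{\frac{\log\log n}{\log n}}+\sup_{r\ge1}\frac1r\min\Big\{1,\frac{\log(1/\langle r\alpha\rangle)}{\log n}\Big\}.\tag{7}$$

Appendix A.2 contains the proof. As $n\to\infty$, the right side converges to Thomae's function, which equals $1/r$ at a fraction with reduced denominator $r$ and $0$ at an irrational.

Convergence at irrationals can be arbitrarily slow. Given $\varepsilon_n\to0$, the set of $\alpha$ for which (7) exceeds $m\varepsilon_n$ at some $n\ge m$ is open and contains the rationals. By Baire's theorem, some irrational belongs to this set for every $m$.

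The first term of (7) dominates if, for some $A$,
$$\langle r\alpha\rangle\ge e^{-Ar}\quad\text{for all }r\ge1.\tag{8}$$
This holds for almost every $\alpha$ and for every algebraic irrational.

### 4.2 Inhomogeneous rates for the parameters

Recall that $\alpha$ is *badly approximable* if $\inf_r r\langle r\alpha\rangle>0$. Every quadratic irrational has this property.

**Theorem 4.** *In model (6), let $0<\alpha<2$ satisfy (8). Define $\rho_n(S)$ as follows.*

| Marginal $S$ | $\rho_n(S)$ |
|---|---|
| intercept $a$, or slope $b$ | $\dfrac{\log\log n\cdot\log\log\log n}{\log n}$ |
| variance $\tau$ | $\Big(\dfrac{\log\log n}{\log n}\Big)^{2/3}$ |
| regression line $(a,b)$ | $\Big(\dfrac{\log\log n}{\log n}\Big)^{1/2}$ |

*(a) (Convergence rate of MLE) For every $k\le\infty$, $\overline{\mathcal R}_n(S)\lesssim\rho_n(S)$.*

*(b) (Minimax lower bound) For $k\ge C_0(\log n)^3$, we have $\underline{\mathcal R}_n(S)\gtrsim\rho_n(S)$ for infinitely many $n$. If $\alpha$ is badly approximable, this holds for all large $n$.*

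Section 5.2 proves this theorem. The intercept and the slope are each estimated almost at the deconvolution rate, but their joint law is as hard to estimate as all of $G$.

The exponent $2/3$ arises as follows. Resolving $\tau$ at scale $R^{-2}$ uses conditional moments of order up to about $R^2$. To separate $\tau$ from $(a,b)$, we continue these moments analytically about $R$ times around $x=0$, which rotates $x^\alpha$ and fixes $x$. The continuation amplifies errors by $\exp(CR^3\log R)$.

## 5. Proofs of key results

We first give one tool for upper bounds and one for lower bounds.

All our rates are at least of order $1/\log n$, and $\Omega$ is bounded. By Proposition 1, for the upper bounds it suffices to bound $W_2(G^S,G'^S)$ whenever $V(p_G,p_{G'})\le n^{-c_0}$. For such a pair, write
$$\Phi(z,\zeta)=\int e^{\theta_1^\top z+\theta_2^\top\zeta/2}\,d(G-G')(\theta)=\sum_{l\ge1}\Phi_l(z,\zeta),\qquad\Phi_l\in\mathcal H_l.$$
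The Fourier transform of $G-G'$ is $\Phi(\mathrm i\xi_1,2\mathrm i\xi_2)$.

**Lemma 1.** *There are constants $K_0\ge1$ and $c_1>0$ with the following properties.*

*(a) The Taylor coefficients of $\Phi$ have absolute sum at most $C$. On the polydisc of radius $\rho\ge1$, $\sum_{l>K_0\rho}|\Phi_l|\le2e^{-\rho}$.*

*(b) $\|\Phi_l\|_{\mathcal X}\le C^ln^{-c_1}$.*

*(c) If $L\ge1$ and the Fourier transform of $G^S-G'^S$ is $O(L^{-2q-4})$ on $\|\xi\|\le L$, then $W_2(G^S,G'^S)\lesssim1/L$.*

*Proof.* (a) Let $B=\max_\Omega\|\theta\|_1$. Monomials of ordinary degree $m$ contribute at most $2(B\rho)^m/m!$ in absolute value, and those in $\Phi_l$ have $m\ge l/2$. The tail is therefore at most $2e^{-K_0\rho/2+eB\rho}$. Take $K_0=2eB+2$.

(b) The function $\Phi(tu(x),t^2v(x))$ is the difference of the conditional moment generating functions. Hence
$$l!\,\Phi_l(u(x),v(x))=\int y^l(g_G-g_{G'})\,dy.$$
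By Cauchy–Schwarz, $\int|\Phi_l(u,v)|\,dx\le C^ln^{-c_0/2}$. By (a), $\Phi_l(u,v)$ has supremum and Hölder constant at most $C^l$, with the same $C$ after enlarging it. If its maximum modulus is $C^l\delta$, then its modulus is at least $C^l\delta/2$ on a set of volume $c\delta^{d/\eta}$. Thus $\delta^{1+d/\eta}\lesssim n^{-c_0/2}$.

(c) Let $Z$ have a Schwartz density whose Fourier transform is supported in the unit ball. Convolving with the law of $Z/L$ moves each measure by $O(1/L)$ in $W_2$. The resulting densities $\pi,\pi'$ have bounded fourth moments, and Fourier inversion gives $|\pi-\pi'|\lesssim L^{-q-4}$. Leaving their common mass in place gives $W_2^2(\pi,\pi')\le2\int\|\theta\|^2|\pi-\pi'|$. The regions $\|\theta\|\le L$ and $\|\theta\|>L$ each contribute $O(L^{-2})$. ∎

For the lower bounds, fix a cube $Q\subset\Omega$ of sufficiently small half-side $\epsilon\le1$, and use coordinates centred at its centre. Trigonometric polynomials have period $2\epsilon$, and their degree refers to each variable separately.

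Let $\varphi_m$ be the probability density proportional to $\cos^{2m}(\pi s/2\epsilon)\mathbf 1_{|s|\le\epsilon}$. It is of class $C^{2m-1}$, and on its support it is a trigonometric polynomial of degree $m$. Integration against $s^j$ and Bernstein's inequality in $L^1$ give
$$j!\le\|\varphi_m^{(j)}\|_1\le(\pi m/\epsilon)^j,\qquad 0\le j\le m.\tag{9}$$

**Lemma 2.** *Let $P\in\mathcal H_l$ with $l\ge1$, and let $\psi$ be a $C^l$ probability density supported in $Q$. Suppose that $\nu=P(-\partial_{\theta_1},-2\partial_{\theta_2})\psi$ is nonzero. Suppose also that its marginal $\nu^S$ is a trigonometric polynomial of degree at most $l$ on the projection of $Q$, and that*
$$\|\nu^S\|_1\ge\tfrac12\|\nu\|_1,\qquad \frac{\|P\|_{\mathcal X}\,\sigma_0^{-l}\sqrt{l!}}{\|\nu\|_1}\le\frac1{4n}.\tag{10}$$
*Then $\underline{\mathcal R}_n(S)\gtrsim1/l$ for $k\ge C_0(\log n)^q$.*

*Proof.* Since $\int\nu=0$, the measures $G_\pm=2\nu_\pm/\|\nu\|_1$ are probabilities. Integration by parts, (3) and (10) give $V(p_{G_+},p_{G_-})\le1/(4n)$.

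Let $T$ be the de la Vallée Poussin mean of order $l$ of $\operatorname{sign}\nu^S$. It has degree less than $2l$, is bounded by $3^q$, and satisfies $\int T\nu=\|\nu^S\|_1$. By Bernstein's inequality $T$ is $Cl$-Lipschitz, and by (10), $\int T\,d(G_+-G_-)\ge1$.

It remains to discretize. Put $m=\lceil\log_2(4n)\rceil$. By Carathéodory's theorem, we can replace $G_\pm$ by probabilities on $Q$ with at most $\binom{m+q}{q}+1$ atoms, preserving the integrals of $T$ and of all polynomials of degree at most $m$.

Along a segment from the centre of $Q$ to a point of $Q$, parametrized by $[0,1]$, the $j$th derivative of $f$ is $(A_1\partial_\mu+A_2\partial_\mu^2)^jf$ with $|A_1|,|A_2|\le C\epsilon$. By (3), its $L^1(dy)$ norm is at most $(C\epsilon)^j\sqrt{(2j)!}\le2^{-j}j!$ when $\epsilon$ is small. So the Taylor remainder after degree $m$ has $L^1$ norm at most $2^{-m-1}$, and the new densities satisfy $V\le1/(2n)$.

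Their $n$-fold products are within total variation $1/2$, while the $S$-marginals are at $W_1$ distance at least $c/l$. Le Cam's two-point inequality finishes the proof. ∎

### 5.1 Proof of Theorem 1

**Upper bound.** Fix an integer $M\ge2/c_1$ and put $\rho=L_n/(2MK_0)$. We may assume $\rho\ge2$, since $\Omega$ is bounded. If $l\le K_0\rho$, then $Ml<L_n$, so (4) gives $F_l\le n^{c_1/2}$. Lemma 1(b) yields $\|\Phi_l\|\le(C/l)^ln^{-c_1/2}$. On the polydisc of radius $\rho$,
$$|\Phi|\le n^{-c_1/2}\sum_{l\ge1}(C\rho/l)^l+2e^{-\rho}\le n^{-c_1/2}e^{C\rho}+2e^{-\rho}\lesssim e^{-\rho},$$
because $\rho=o(\log n)$. Apply Lemma 1(c) with $L=\rho/2$.

**Lower bound.** Let $l=L_n$, and choose $P_0\in\mathcal H_l$ with $\|P_0\|=1$ and $\|P_0\|_{\mathcal X}=1/E_l$. For an integer $M\ge3$, put
$$P=z_1^{Ml}P_0,\qquad m=(M+1)l,\qquad\psi=\varphi_m^{\otimes q}.$$
Some coefficient $p_\kappa$ of $P$ has modulus at least $C^{-l}$. Integrate $\nu$ against the centred monomial $\theta^\kappa$. No other monomial of the same weighted degree divides it, so only the term $p_\kappa$ contributes. This gives $\|\nu\|_1\ge|p_\kappa|\kappa!\ge C^{-l}(Ml)!$.

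Using $m!\le2^m(Ml)!\,l!$, we obtain
$$\frac{\|P\|_{\mathcal X}\sigma_0^{-m}\sqrt{m!}}{\|\nu\|_1}\le\frac{C^{Ml}}{E_l}\sqrt{\frac{l!}{(Ml)!}}\le\frac{(C/\sqrt M)^{Ml}}{l^lE_l},$$
where $C$ does not depend on $M$. For a large constant $M$, this is at most $1/(4n)$. Lemma 2, in degree $m$ and with all coordinates in $S$, gives the result. ∎

### 5.2 Proof of Theorem 4

The map $(X,Y)\mapsto(1/X,Y/X)$ exchanges $a$ and $b$ and replaces $\alpha$ by $2-\alpha$. The slope therefore needs no separate treatment. We write $(z,w,\zeta)$ for the variables dual to $(a,b,\tau)$.

#### 5.2.1 Upper bounds

The bound for $(a,b)$ follows from Theorems 1(a) and 3.

For the others, put $\phi_l(s)=\Phi_l(1,e^s,e^{\alpha s})$. This is an exponential sum with frequencies in $[0,l]$. Lemma 1(a,b) and Lemma 3 of Appendix B, with $M=\lceil C_1l_0T\rceil$, give a constant $c_2>0$ with the following property. If $l_0\ge1$, $T\ge2$ and $l_0T\log T\le c_2\log n$, then
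$$|\phi_l(s)|\le Ce^{-l_0T}\qquad(l\le l_0,\ s\in\mathbb C,\ |s|\le T).\tag{11}$$

**Intercept.** Let $L=c/\rho_n(a)$, $l_0=K_0L$ and $T=12\log L/\min(1,\alpha)$. Then (11) applies when $c$ is small.

Take imaginary $z$ with $|z|\le L$. The point $(z,ze^{-T},z^2e^{-\alpha T})$ is within $O(L^{-10})$ of $(z,0,0)$. Moreover, $\Phi$ has bounded gradient within unit distance of the imaginary subspace. Hence
$$|\Phi(z,0,0)|\le CL^{-10}+\sum_{l\le l_0}L^l|\phi_l(-T)|+2e^{-L}\lesssim L^{-10}.$$
Lemma 1(c) gives the bound $C/L$.

**Variance.** Let $R=\lfloor c(\log n/\log\log n)^{1/3}\rfloor$ and $J=K_1R$, where the integer $K_1$ is chosen below. For $c$ small in terms of $K_1$, (11) applies with $l_0=K_0R^2$ and $T=2\pi J$.

Fix an imaginary $\zeta$ with $|\zeta|\le R^2$, and put $\omega=e^{2\pi\mathrm i\alpha}$. If $t^2=\zeta\omega^{-m}$ with $0\le m\le J$, then
$$|\Phi(t,t,\zeta)|=\Big|\sum_lt^l\phi_l(2\pi\mathrm im)\Big|\le Cl_0R^{l_0}e^{-l_0T}+2e^{-R^2}\lesssim e^{-R^2}.$$
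Write the even part of $t\mapsto\Phi(t,t,\zeta)$ as $H(t^2)=\sum_rH_rt^{2r}$. Then $H_0=\Phi(0,0,\zeta)$ and $|H(\zeta\omega^{-m})|\lesssim e^{-R^2}$. Since $\zeta$ is imaginary, we also have $|H_r|\le2B^{2r}/(2r)!$.

Define $d_0,\dots,d_J$ by
$$\sum_{m=0}^Jd_mx^m=\prod_{r=1}^J\frac{x-\omega^{-r}}{1-\omega^{-r}}.$$
By (8) and Lemma 4 of Appendix B, $\sum|d_m|\le e^{C_2J}$, where $C_2$ depends only on $A$. In $\sum_md_mH(\zeta\omega^{-m})$, the term $H_0$ has coefficient one and the terms with $1\le r\le J$ cancel. Therefore
$$|H_0|\le e^{C_2J}\Big(Ce^{-R^2}+2\sum_{r>J}\Big(\frac{eB}{2K_1}\Big)^{2r}\Big)\lesssim e^{-R}$$
for a large constant $K_1$. Lemma 1(c), with $L=R^2/2$, gives the bound $C/R^2$.

#### 5.2.2 Lower bounds

**Step 1: Available frequencies.** Call an integer $R$ *good* if $\alpha$ has a continued fraction denominator in $[8R,K_2R]$, where $K_2\ge16$ is fixed. Infinitely many $R$ are good. If $\alpha$ is badly approximable, consecutive denominators have bounded ratios, so all $R$ are good for a suitable $K_2$.

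If $p/r'$ is a convergent, then $|\alpha-p/r'|<1/r'^2$. Any $r'$ consecutive multiples of $\alpha$ therefore come within $3/(2r')$ of every point modulo one. So for good $R$, any real $\lambda$, any integer $r_0$ and either sign, there are integers $j,r$ with
$$r_0\le r\le r_0+K_2R,\qquad|j\pm r\alpha-\lambda|\le1/(4R).\tag{12}$$
In each case below, $R=R(n)$ tends to infinity and takes every large integer value. It thus suffices to prove the bound when $R$ is large and good.

**Step 2: Interpolation.** Take $D$ nodes with $|\lambda_i-i/R|\le1/(4R)$, indexed either by $D<i\le2D$ (*one-sided*) or by $0<|i|\le D/2$ (*two-sided*). Their Lagrange weights at zero are $c_i=\prod_{i'\ne i}\lambda_{i'}/(\lambda_{i'}-\lambda_i)$. Since $|\lambda_i|\le3D/R$, the interpolation remainder for $\lambda\mapsto x^\lambda$ gives
$$\Big|1-\sum_ic_ix^{\lambda_i}\Big|\le\frac{C^D(3D/R)^D}{D!}\le(C/R)^D\qquad(x\in\mathcal X).\tag{13}$$
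The weights satisfy
$$|c_i|\le C^D\ \ \text{(one-sided)},\qquad|c_i|\le D^Ce^{-i^2/D}\ \ \text{(two-sided)}.\tag{14}$$
The first bound follows from $|c_i|\le(6D)^{D-1}/((i-D-1)!(2D-i)!)$. For the second, exactly equispaced nodes give
$$|c_i|=\frac{((D/2)!)^2}{(D/2+i)!\,(D/2-i)!}\le e^{-i^2/D}.$$
Perturbing the nodes multiplies the factor indexed by $i'$ by at most $1+C/|i'|+C/|i-i'|$. The product of these multipliers is at most $D^C$.

**Step 3: Reduction to one inequality.** We will choose monomials $\mathsf m_0,\mathsf m_i\in\mathcal H_l$, with $l\le D$, that have three properties:

- $\mathsf m_i(1,x,x^\alpha)=x^{\lambda_i}\mathsf m_0(1,x,x^\alpha)$;
- $\mathsf m_0$ involves only the variables dual to $S$;
- every other $\mathsf m_i$ involves a variable not dual to $S$.

Put $P=\mathsf m_0-\sum c_i\mathsf m_i$. Let $\psi$ be a product density whose factors in $S$ are $\varphi_l$, and write $\nu=\nu_0-\sum c_i\nu_i$ accordingly.

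Each $\nu_i$ has zero $S$-marginal. Hence $\nu^S=\nu_0^S$ is a trigonometric polynomial of degree at most $l$, and $\|\nu\|_1\ge\|\nu^S\|_1=\|\nu_0\|_1$. The first condition in (10) then follows from
$$\sum_i|c_i|\,\|\nu_i\|_1\le\|\nu_0\|_1.\tag{15}$$
By (9), $\|\nu_0\|_1\ge c^l\sqrt{l!}$. By (13) and $l\le D$, the second expression in (10) is at most $(C/R)^D$. So Lemma 2 gives $\underline{\mathcal R}_n(S)\gtrsim1/l$ once (15) holds and $D\log R\ge4\log n$.

**Step 4: Intercept.** For a large constant $K_3$, let
$$R=\Big\lfloor\frac{\log\log n}{2K_3}\Big\rfloor,\qquad N=\Big\lceil\frac{4\log n}{R\log R}\Big\rceil,\qquad D=RN,\qquad l=3N.$$
By (12), choose one-sided nodes $\lambda_i=j_i+r_i\alpha$ with $N/8\le r_i\le N/4$. Then $0\le j_i\le2N+1$, so we may take
$$\mathsf m_0=z^l,\qquad\mathsf m_i=z^{l-j_i-2r_i}w^{j_i}\zeta^{r_i},\qquad\psi=\varphi_l^{\otimes3}.$$
By (9), $\|\nu_0\|_1\ge l!$ and $\|\nu_i\|_1\le(Cl)^{l-r_i}$. The ratio of the two sides of (15) is at most $C^{RN}N^{-N/8}$. Since $\log N\ge K_3R$, this is at most one for large $K_3$. Finally, $1/l\asymp\rho_n(a)$.

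**Step 5: Regression line.** Let $D=2R^2$, with $R$ the least integer such that $D\log R\ge4\log n$. Choose two-sided nodes $\lambda_i=j_i+r_i\alpha$ with $R\le r_i\le(K_2+1)R$. There is an integer $K\asymp R$ with $|j_i|+2r_i\le K$ for all $i$. Take $l=2K$ and
$$\mathsf m_0=z^Kw^K,\qquad\mathsf m_i=z^{K-j_i-2r_i}w^{K+j_i}\zeta^{r_i},\qquad\psi=\varphi_l^{\otimes3}.$$
Now $\|\nu_0\|_1\ge(K!)^2$ and $\|\nu_i\|_1\le(Cl)^{l-R}$. The ratio in (15) is at most $D^CC^RR^{-R}$, which tends to zero. Finally, $1/l\asymp\rho_n(a,b)$.

**Step 6: Variance.** Let $D=2R^3$, with $R$ the least integer such that $D\log R\ge4\log n$. Choose two-sided nodes $\lambda_i=j_i-r_i\alpha$ with
$$\frac{R+|i|/R}{\min(\alpha,2-\alpha)}\le r_i\le C(R+|i|/R).\tag{16}$$
Then $r_i\ge R$ and $0\le j_i\le2r_i$. Let $K=K_4R^2$ for a large integer $K_4$, so that $K\ge r_i$. Take $l=2K$ and
$$\mathsf m_0=\zeta^K,\qquad\mathsf m_i=z^{2r_i-j_i}w^{j_i}\zeta^{K-r_i},\qquad\psi=\chi\otimes\chi\otimes\varphi_l.$$
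Here $\chi$ is the infinite convolution of centred uniform densities of lengths $\epsilon R/(R+j)^2$, $j\ge1$. It is smooth and supported in $[-\epsilon,\epsilon]$.

Fix $i$, and write $r=r_i$ and $\varrho=r/R\ge1$. Differentiating the first $m$ convolution factors once each gives
$$\|\chi^{(m)}\|_1\le(Cr^2/R)^m\qquad(m\le2r).$$
The $L^1$ Kolmogorov inequality (Stein, 1957) states that $\|g^{(j)}\|_1\le2\|g\|_1^{1-j/K}\|g^{(K)}\|_1^{j/K}$ on $\mathbb R$, for $0\le j\le K$. With (9), it gives
$$\|\varphi_l^{(K-r)}\|_1\le2(e/K)^r\|\varphi_l^{(K)}\|_1.$$
Thus $\|\nu_i\|_1/\|\nu_0\|_1\le2(C\varrho^4/K_4)^r$.

By (16), $i^2/D\ge\frac R2(\varrho/C-1)_+^2\ge r(c\varrho-1)$. Combining this with (14),
$$|c_i|\frac{\|\nu_i\|_1}{\|\nu_0\|_1}\le2D^C\Big(\frac{C\varrho^4e^{-c\varrho}}{K_4}\Big)^r\le2D^Ce^{-R}$$
for large $K_4$. Summing over the $D$ nodes proves (15). Finally, $1/l\asymp R^{-2}\asymp\rho_n(\tau)$. ∎

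## 6. Discussion

Conditions (O.1)–(O.3) concern the first few terms of the sequence $(E_l)$. When the number of experts is unrestricted, the growth of the whole sequence determines the rate. Experts that the finite theory treats alike can then have very different risks.

Several points remain open. Our lower bounds need $k\gtrsim(\log n)^q$, so they do not locate the transition from the polynomial rates at fixed $k$. For almost every $\alpha$, Theorem 4 is proved sharp only along a subsequence of sample sizes. For almost all exponents, Theorem 2 leaves a gap of a power of $\log\log n$. Finally, identity (3) relies on linearity in the parameters, so nonlinear experts require another argument.

## Appendix A. Remaining proofs

### A.1 Proof of Theorem 2

(a) For $\|P\|=1$, the function $P(u,v)$ is holomorphic and bounded by $C^l$ on a fixed complex neighbourhood of $\mathcal X$. Cover $\mathcal X$ by finitely many polydiscs with real centres whose doubles lie in this neighbourhood. Vanishing to order $M$ at all the centres imposes at most $CM^d$ real linear conditions. Some nonzero $P\in\mathcal H_l$ satisfies them with $M\asymp l^{1/\beta}$. The Schwarz lemma gives $\|P\|_{\mathcal X}\le C^l2^{-M}\|P\|$. Since $\beta<1$, we get $\log E_l\gtrsim l^{1/\beta}$ for large $l$.

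(b) In the variables $s=\log x$, the function $g(s)=P(u,v)$ is entire, with $|g(s)|\le C^l\|P\|e^{Cl\|s\|_\infty}$. Choose $P\ne0$ so that $g$ vanishes to order $M\asymp l^{1/\beta}$ at zero. The Schwarz lemma on the polydisc of radius $M/l$ gives $\|P\|_{\mathcal X}\le(Cl/M)^M\|P\|$. Hence $\log E_l\gtrsim l^{1/\beta}\log l$ for large $l$, uniformly over bounded exponents.

(c) Write $g(s)=\sum p_\lambda e^{\lambda^\top s}$. By (5), distinct monomials of $\mathcal H_l$ have frequencies at distance at least $\Delta=cl^{1-1/\beta}\log^{-\gamma}(2l)$.

Let $Z$ have a smooth density supported in the unit cube, with characteristic function $\widehat\pi$. Then
$$\mathbb E\big[g(\mathrm iTZ)e^{-\mathrm iT\lambda^\top Z}\big]=p_\lambda+\sum_{\lambda'\ne\lambda}p_{\lambda'}\widehat\pi(T(\lambda'-\lambda)).$$
Take $T=\max(2,C/\Delta)$. Rapid decay and separation give $\sum_{\lambda'\ne\lambda}|\widehat\pi(T(\lambda'-\lambda))|\le1/2$. So the largest coefficient modulus $p_*$ is at most $2\sup_{\|s\|_\infty\le T}|g(s)|$.

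Apply Lemma 3 with $B=p_*\dim\mathcal H_l$ and with $M\asymp lT$ so large that $Be^{-M}\le p_*/4$. It gives $p_*\le4(CT)^M\|P\|_{\mathcal X}$. Therefore $\log F_l\lesssim l^{1/\beta}\log^{1+\gamma}(2l)$.

In each part, the claim now follows from (2). ∎

### A.2 Proof of Theorem 3

The constants of Theorem 1 are uniform in $\alpha\in[0,2]$, so it suffices to estimate $1/L_n$.

**Upper bound.** For $P\in\mathcal H_l$, write $g(s)=P(1,e^s,e^{\alpha s})=\sum p_\lambda e^{\lambda s}$. The frequencies are $\lambda=j+r\alpha\in[0,l]$ with $j,r\ge0$ and $j+2r\le l$. Their number $N$ satisfies $l\le N\le(l+1)^2$. Assume that $\langle r\alpha\rangle>0$ for $1\le r\le l$, so that they are distinct.

Let $\mathsf S$ be translation by $h=|\log\mathcal X|/N$, where $|\log\mathcal X|$ is the length of that interval. Apply $\prod_{\lambda'\ne\lambda}(\mathsf S-e^{h\lambda'})$ to $g$ and evaluate at the left endpoint. Only the term with frequency $\lambda$ survives, so
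$$|p_\lambda|\prod_{\lambda'\ne\lambda}|\lambda-\lambda'|\le(CN)^N\|P\|_{\mathcal X}.$$
Factors with $r'=r$ are at least one. For each $r'\ne r$, at most one factor is below $1/2$, and it is at least $\langle(r-r')\alpha\rangle$. The product is therefore at least $2^{-N}\prod_{r=1}^l\langle r\alpha\rangle^2$. Lemma 4 gives
$$\log F_l\le Cl^2\log(2l)+2l\max_{1\le r\le l}\frac{\log(1/\langle r\alpha\rangle)}r.$$
This also holds trivially when some $\langle r\alpha\rangle$ vanishes.

At $l=L_n$, one of the two terms is at least $\frac12\log n$. In the first case, $1/l\lesssim\sqrt{\log\log n/\log n}$. In the second, some $r\le l$ satisfies $1/l\le4\log(1/\langle r\alpha\rangle)/(r\log n)$, and also $1/l\le1/r$.

**Lower bound.** Theorem 2(b) supplies the first term of (7). For the second, let $p\in[0,2r]$ be an integer nearest to $r\alpha$. The polynomial $P=\zeta^r-z^{2r-p}w^p$ has $\|P\|=2$ and $\|P\|_{\mathcal X}\le C^r\langle r\alpha\rangle$. Hence $F_{2r}\ge c/\langle r\alpha\rangle$.

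If $\langle r\alpha\rangle\le c^2$, then $F_{2r}\ge\langle r\alpha\rangle^{-1/2}$, and (4) gives
$$L_n\le2r\Big(1+\frac{2\log n}{\log(1/\langle r\alpha\rangle)}\Big).$$
Otherwise the $r$th term of the supremum is $O(1/\log n)$, which the first term of (7) dominates. ∎

## Appendix B. Auxiliary results

**Lemma 3.** *Let $I\subset\mathbb R^d$ be a compact box with nonempty interior. Let $g(s)=\sum p_\lambda e^{\lambda^\top s}$, with $\|\lambda\|_1\le l$ for some $l\ge1$ and $\sum|p_\lambda|\le B$. There are $C,C_1\ge1$, depending only on $I$, such that for $T\ge2$ and integers $M\ge C_1lT$,*
$$\sup_{s\in\mathbb C^d,\ \|s\|_\infty\le T}|g(s)|\le(CT)^M\sup_I|g|+Be^{-M}.$$

*Proof.* Where $l\|s\|_\infty\le M/2$, the Taylor polynomial of degree $M$ differs from $g$ by at most $B(el\|s\|_\infty/M)^M$. By the coefficient bound of Section 2.2, the left side is at most
$$(CT)^M\big(\sup_I|g|+B(Cl/M)^M\big)+B(elT/M)^M.$$
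Take $C_1$ large. ∎

The next lemma is a form of Lemma 2.5 of Coman and Poletsky (2010) without the logarithmic factor.

**Lemma 4.** *There is an absolute constant $C$ such that, for real $\alpha$ and integers $J\ge1$,*
$$\sum_{r=1}^J\log\frac1{\langle r\alpha\rangle}\le CJ+J\max_{1\le r\le J}\frac{\log(1/\langle r\alpha\rangle)}r.$$

*Proof.* Dirichlet's theorem gives coprime $p,r_0$ with $1\le r_0\le2J$ and $|r_0\alpha-p|\le1/(2J)$. For $r\le J$, we have $|r\alpha-rp/r_0|\le1/(2r_0)$.

If $r_0\nmid r$, then $\langle r\alpha\rangle\ge\langle rp/r_0\rangle/2$. In each block of $r_0$ consecutive integers, these terms contribute at most $\sum_{j=1}^{r_0-1}\log(2/\langle j/r_0\rangle)\le Cr_0$. Their total is $O(J)$.

There are at most $J/r_0$ multiples $r$ of $r_0$, and each has $\langle r\alpha\rangle=(r/r_0)|r_0\alpha-p|\ge\langle r_0\alpha\rangle$. They contribute at most the second term. ∎

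## Appendix C. Proof of Proposition 1

Let $T=\log n$ and $\delta=n^{-1/(2d+2)}$. Partition $\mathcal X\times[-T,T]$ into $N\lesssim T\sqrt n$ cells of diameter at most $\delta$.

Uniformly in $\theta$, we have $|\log f|\le C(1+y^2)$, and $\log f$ varies by at most $CT^2\delta^\eta$ on each cell. Both bounds pass to $\log g_H$ for every mixing measure $H$. Let $\mathbb P_n$ be the empirical measure. Replacing $\log g_H$ by a constant on each cell, and using the Gaussian tail for $|Y|>T$, gives
$$\mathbb E\sup_H|(\mathbb P_n-\mathbb P_G)\log g_H|\lesssim n^{-1}+T^2\delta^\eta+T^2\sqrt{N/n}\lesssim n^{-c}.$$
Since $\widehat G_n$ maximizes the likelihood, the Kullback–Leibler divergence $\mathbb P_G\log(g_G/g_{\widehat G_n})$ is at most twice this supremum. Pinsker's and Markov's inequalities give the claim with $c_0=c/3$. ∎
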